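# The Gap between Possible and Necessary Welfare in Sequential Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential allocation, $n$ agents pick $kn$ items in an order chosen by a chair. We determine how much this choice can matter when agents pick sincerely, have additive utilities with item values in $[0,1]$, and get one turn per round. For recursively balanced policies and for strict alternation, we find the worst-case gap between an agent's best and worst utility exactly, for all $n\ge2$ and all $k$. The gap is $(1+o(1))\sqrt{2k\ln(n^2/k)}$ when $\log n\ll k\ll n^2$. Balanced alternation has the same gap up to a constant factor. For utilitarian welfare per agent, the gap in all three classes is $\Theta(\sqrt{k\log k})$ whenever $n\ge k\ge2$. These gaps also govern approximability. For fixed $\eta>0$ and $k$ between a large constant and $n^{2-\eta}$, it is NP-hard to estimate the best or worst utility, egalitarian welfare or utilitarian welfare to within a small constant fraction of the gap. In this range, unless P = NP, running one arbitrary policy achieves the optimal additive error up to a constant factor.

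## 1 Introduction

Sports drafts and the course draft at Harvard Business School [7] divide indivisible items by letting agents choose in turns. The rules fix a class of turn orders, called *policies*, and leave the choice within the class to a chair or a lottery. Aziz, Walsh and Xia [3] asked which allocations occur under some policy in a class, and which occur under every policy. They proved many such questions intractable and proposed studying possible and necessary welfare.

Behind these questions is a concern about the chair's power, which exact hardness results do not measure. How far apart can the best and worst outcomes be? Does an advantage in each round accumulate over a long draft? How much of the difference can an efficient algorithm detect? We answer these questions for policies that proceed in rounds.

There are $n\ge2$ agents $a_1,\dots,a_n$ and a set $I$ of $m=kn$ items. A *profile* gives each agent $a_j$ a strict ranking $P_j$ of $I$. At each of her turns she takes her highest-ranked remaining item. A policy is *recursively balanced* if it consists of $k$ rounds, each an ordering of all agents. It is a *strict alternation* if all rounds are equal, and a *balanced alternation* if each round reverses the previous one. Agent $a_j$ has an additive utility with item values in $[0,1]$ that are nonincreasing along $P_j$.

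**Example 1** (adapted from [11]). Take four agents and eight items, including $b,c,d$. Agent $a_1$ ranks $b$ first, agent $a_2$ ranks $c$ first, and both rank $d$ last. The ranking of $a_3$ begins $b\succ d$, and that of $a_4$ begins $c\succ d$. If both rounds use $a_1\rhd a_2\rhd a_3\rhd a_4$, then $a_4$ receives neither of her top two items. If both rounds use the reverse order, she receives both.

We consider three objectives:

1. the *utility* of a given agent;
2. *egalitarian welfare*, the smallest utility;
3. *average welfare*, the sum of the utilities divided by $n$.

The *possible* value of an objective is its maximum over a class of policies, and the *necessary* value is its minimum. The *gap* of the class is the largest difference between the two over all instances with given $n$ and $k$. If policies only have to give each agent $k$ turns, identical rankings already give a utility gap of $k$.

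**Contributions.** For integers $t,s\ge0$, define
$$\gamma(t,0)=nt,\qquad \gamma(0,s)=0,\qquad \gamma(t,s)=\left\lfloor\frac{\gamma(t-1,s)+\gamma(t,s-1)}2\right\rfloor\quad(t,s\ge1),$$
and let
$$\Delta(n,k)=\bigl|\{t\in\{1,\dots,k\}:\gamma(t,k)>0\}\bigr|.$$
We also write
$$G(n,k)=\min\Bigl\{k,\sqrt{k\ln(1+n^2/k)}\Bigr\},\qquad H(n,k)=G(\min\{n,k\},k).$$
Both $G$ and $H$ are nondecreasing in $n$ and are at most $\min\{n,k\}$. They change by at most a constant factor when their arguments do. We prove that $\Delta=\Theta(G)$ (Theorem 4). Table 1 collects the main results.

| | Recursively balanced | Strict alternation | Balanced alternation |
|---|---|---|---|
| Gap in utility or egalitarian welfare | exactly $\Delta$ (Thms. 3, 5) | exactly $\Delta$ (Thms. 3, 5) | $\Theta(\Delta)$ (Thm. 6) |
| Gap in average welfare | $\Theta(H)$ (Thm. 6) | $\Theta(H)$ (Thm. 6) | $\Theta(H)$ (Thm. 6) |
| Optimal additive error in polynomial time | $\Theta(\text{gap})$ (Cor. 1) | $\Theta(\text{gap})$ (Cor. 1) | $\Theta(\text{gap})$ (Cor. 1) |

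*Table 1. The first two rows hold for all $n\ge2$ and $k\ge1$. The last row assumes P ≠ NP and $k_0\le k\le n^{2-\eta}$, for an absolute constant $k_0$ and fixed $\eta>0$.*

Thus the chair's worst-case influence on an individual is $o(k)$ if and only if $k/\log n\to\infty$. The influence on average welfare is $o(k)$ as soon as $k\to\infty$, however many agents there are. The formula also handles small cases: for 32 teams and 7 rounds, $\Delta=6$.

Other patterns of rounds do not help when there are many agents. For $k\le n^{1-\eta}$, every nonempty class of recursively balanced policies that is closed under renaming agents has utility gap $\Theta(G)$ (Theorem 7). The upper bounds extend to courses with capacities, and to any matroid constraint on the picks (Remark 1).

**Related Work.** Brams and King [6] characterized the outcomes of unrestricted policies, and Aziz, Walsh and Xia [3] characterized those of the classes above. Our starting point is a characterization of *pairs* of outcomes.

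Most hardness results in [3] build on Saban and Sethuraman [12]. Aziz, Kalinowski, Walsh and Xia [2] used the results of [3] to show that exact possible and necessary welfare are intractable for recursively balanced and balanced alternation policies. Those reductions separate the two cases by the value of one item. Ours separate them by a constant fraction of the largest possible difference, in the range of Table 1.

The closest quantitative results are two recent papers. Mahara, Mizutani, Oki and Yokoyama [11] study the *degree of position envy* of round robin, which corresponds to our utility gap for strict alternation. They show that it is at least $\lfloor\log_2n\rfloor$ when there are that many rounds, and at most one for $n\le3$. Theorem 5 gives its exact value for $m=kn$. Celine, Suksompong and Yuen [8] show that the worst egalitarian ratio between recursively balanced policies with the same first round is $\min\{k,\lfloor\log_2n\rfloor+1\}$. That bound leaves open whether the additive gap is linear in $k$. Bouveret and Lang [5] prove asymptotic optimality of recursively balanced policies for random rankings and Borda utilities, whereas our upper bounds hold for every profile.

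The chip process in Section 4 comes from a balancing game of Spencer [13] and was studied by Anderson et al. [1]. We show that it describes the extremal behavior of sequential allocation.

## 2 Characterization of Pairs of Outcomes

In this section policies are arbitrary and may stop before all items are taken. A *run* of a policy assigns distinct items to its turns. Consider runs of two policies $\pi$ and $\pi'$. Let $x_j^t$ be the item at the $t$-th turn of $a_j$ in the first run, and $y_j^s$ the item at her $s$-th turn in the second.

**Condition 1.** For all $j,t,s$, at least one of the following holds:

- $x_j^t$ occurs in the second run no later than the $s$-th turn of $a_j$;
- $y_j^s$ occurs in the first run no later than the $t$-th turn of $a_j$.

**Theorem 1.** *Two runs arise from sincere picking under a common profile if and only if they satisfy Condition 1.*

*Proof.* Suppose such a profile exists. If $a_j$ weakly prefers $x_j^t$ to $y_j^s$, the first alternative holds. Otherwise the second holds.

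Conversely, we build $P_j$ from the top. Let $x_j^t$ and $y_j^s$ be the first unlisted items of her two sequences. List $x_j^t$ next if the first alternative holds for $(j,t,s)$, and list $y_j^s$ otherwise. Once one sequence is exhausted, list the rest of the other in order. Then list all other items.

Let $z$ be listed before $x_j^t$. When $z$ was listed, the first unlisted item of her first sequence was some $x_j^{t'}$ with $t'\le t$. Either $z=x_j^{t'}$, or $z$ was listed under the second alternative. In both cases $z$ occurs in the first run no later than her $t'$-th turn. Since $z\ne x_j^t$, it is gone before her $t$-th turn. So the first run is sincere. The same argument applies to the second. ∎

## 3 General Complexity Results

One construction gives hardness for all three classes and all three objectives.

**Theorem 2.** *There are constants $c>0$ and $k_0$ with the following property. Fix $\varepsilon\in(0,1)$ and a polynomially bounded function $k=k(n)\ge k_0$, computable in time polynomial in $n$. Put $\lambda=c\,G(n^{1-\varepsilon},k)$ for utility and egalitarian welfare, and $\lambda=c\,H(n^{1-\varepsilon},k)$ for average welfare. Given an instance with $0/1$ item values and a number $b$, it is NP-hard to distinguish between these cases:*

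1. *every recursively balanced policy has value exactly $b$;*
2. *some strict alternation and some balanced alternation have value at least $b+\lambda$.*

*The same holds with "at most $b-\lambda$" in case 2.*

The proof is in the appendix. Together with the upper bounds of the next section, it gives the following.

**Corollary 1.** *Fix $\eta\in(0,1)$, and let $k$ be as in Theorem 2 with $k\le n^{2-\eta}$ for large $n$. Consider any of the three classes and objectives. Running any one policy in the class estimates the possible and necessary values to within the gap. There is a constant $c_\eta>0$ such that, unless P = NP, no polynomial-time algorithm estimates either value to within $c_\eta$ times the gap.*

*Proof.* The first claim is the definition of the gap. For the second, take $\varepsilon=\eta/4$. Then $n^{2-2\varepsilon}/k\ge n^{\eta/2}$, so $G(n^{1-\varepsilon},k)=\Omega_\eta(G(n,k))$.

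The same holds for $H$, since $H(n^{1-\varepsilon},k)$ equals $H(n,k)$ if $k\le n^{1-\varepsilon}$ and equals $G(n^{1-\varepsilon},k)$ otherwise. By Theorems 3 and 4, $\lambda$ is therefore at least a constant fraction of the gap. An estimate with error below $\lambda/2$ separates the two cases of Theorem 2. ∎

## 4 Recursively Balanced Policies

We first interpret $\gamma$. Place $n$ chips at the origin of $\mathbb Z$. In each step, every site holding $x$ chips sends $\lfloor x/2\rfloor$ of them to each neighbor. A site *fires* if it sends at least one chip. Let $F_\tau(d)$ be the sum of $(p-d)^+$ over the chip positions $p$ after $\tau$ steps.

Let $W_\tau$ be a sum of $\tau$ independent uniform signs, and put $\Phi(\tau,d)=\mathbb E(W_\tau-d)^+$. By Jensen's inequality, $\Phi$ is nondecreasing in $\tau$. Integrating Hoeffding's bound $\Pr[W_\tau\ge x]\le e^{-x^2/(2\tau)}$ gives
$$\Phi(\tau,d)\le2\sqrt\tau\,e^{-d^2/(2\tau)}\qquad(\tau\ge1,\ d\ge0).\tag{1}$$

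**Lemma 1.**

1. *$\gamma(t,s)=F_{t+s}(s-t)$.*
2. *For $t,s\ge1$, we have $\gamma(t,s)\ge\max\{\gamma(t-1,s-1),\ \gamma(t-1,s),\ \gamma(t,s-1)-n\}$.*
3. *$n\Phi(\tau,d)-\tau/2\le F_\tau(d)\le n\Phi(\tau,d)$.*

*Proof.* Sending one chip each way from site $e$ raises $F(d)$ by one if $e=d$, and otherwise leaves it unchanged. Site $d$ holds $F(d-1)-2F(d)+F(d+1)$ chips. Hence $F_\tau(d)$ is nondecreasing in $\tau$, and
$$F_{\tau+1}(d)=\lfloor(F_\tau(d-1)+F_\tau(d+1))/2\rfloor.$$
After $\tau$ steps the positions lie in $[-\tau,\tau]$ and sum to zero. So $F_\tau(-\tau)=n\tau$ and $F_\tau(\tau)=0$, which proves part 1.

Part 2 follows from monotonicity in $\tau$ and from $0\le F_\tau(d-1)-F_\tau(d)\le n$. For part 3, the function $n\Phi$ has the same initial values as $F$ and satisfies the recurrence without rounding. Each rounding loses at most $1/2$. ∎

For two recursively balanced policies $\pi$ and $\pi'$, let $S_t$ and $S'_s$ be the sets of items taken in their first $t$ and $s$ rounds, respectively.

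**Lemma 2.** *For every profile with at least $kn$ items and all $0\le t,s\le k$, we have $|S_t\setminus S'_s|\le\gamma(t,s)$.*

*Proof.* Write $g(t,s)=|S_t\setminus S'_s|$, which agrees with $\gamma$ when $t=0$ or $s=0$. Let $t,s\ge1$. The number of agents with $x_j^t\in S'_s$ is $n-g(t,s)+g(t-1,s)$. The number with $y_j^s\in S_t$ is $g(t,s-1)-g(t,s)$. By Condition 1 these numbers sum to at least $n$, so
$$2g(t,s)\le g(t-1,s)+g(t,s-1).$$
Since $g$ is an integer, the lemma follows by induction. ∎

**Theorem 3.** *For recursively balanced policies, the gaps of all three objectives are at most $\Delta(n,k)$. The gap in average welfare is also at most $\sqrt{10k\ln k}+5$.*

*Proof.* For a prefix $Q$ of $P_j$, let $\nu$ and $\nu'$ be the numbers of items of $Q$ that $a_j$ receives under $\pi$ and $\pi'$. These are her first $\nu$ and $\nu'$ picks. Let $\ell_j$ be the maximum of $\nu'-\nu$ over all prefixes. Her item values are an average of indicator functions of prefixes, so her utility under $\pi'$ exceeds that under $\pi$ by at most $\ell_j$.

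Fix $j$ and $Q$ with $\nu<\nu'$. Add a new item $z$, which $a_j$ ranks directly after $Q$ and everyone else ranks last. Nobody else takes $z$ within $k$ rounds, and each run is unchanged until $a_j$ first picks outside $Q$. In the new runs, therefore, $z\in S_{\nu+1}\setminus S'_{\nu'}$. Lemmas 1 and 2 give
$$1\le\gamma(\nu+1,\nu')\le\gamma(k-(\nu'-\nu)+1,\ k).$$
As $\gamma(t,k)$ is nondecreasing in $t$, we get $\Delta\ge\nu'-\nu$. So $\ell_j\le\Delta$ for every $j$, which proves the first claim.

For the second claim, return to the original profile and let $d=\lceil\sqrt{10k\ln k}\rceil$. Suppose $\ell_j\ge d+2$, witnessed by $Q$, and put $t=\nu+1$. Then $Q\subseteq S_t$ and $\nu'\ge t+d+1$. Hence $y_j^{t+d+1}\in S_t\setminus S'_{t+d}$. Different agents give different items. By Lemmas 1 and 2 and (1), the number of such agents is at most
$$\sum_{1\le t<k-d}\gamma(t,t+d)\le kn\,\Phi(2k,d)\le 2\sqrt2\,nk^{3/2}e^{-d^2/(4k)}\le 3n/k.$$
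Every agent has $\ell_j\le k$, so $\sum_j\ell_j\le n(d+1)+3n$. ∎

**Theorem 4.** *For all $n\ge2$ and $k\ge1$, we have $\Delta(n,k)=\Theta(G(n,k))$. If $k/\ln n\to\infty$ and $k/n^2\to0$, then*
$$\Delta(n,k)=(1+o(1))\sqrt{2k\ln(n^2/k)}.$$

The proof is in the appendix. Theorems 3 and 4 together bound the gap in average welfare by $O(H(n,k))$.

With few agents, the $n!$ strict or balanced alternations can be enumerated. It is noted in [3] that this argument fails for recursively balanced policies. Our bounds provide a substitute.

**Corollary 2.** *For recursively balanced policies, the possible and necessary item, set and subset problems of [3] can be solved in time $n^{O(n)}\mathrm{poly}(m)$.*

*Proof.* Fix a reference run $(S^*_t)$, with indices truncated to $[0,k]$. By Lemmas 1 and 2, every run satisfies $S^*_{t-1-\Delta}\subseteq S_{t-1}$ and $S_t\subseteq S^*_{t+\Delta}$. So all picks in round $t$ lie in a fixed set of at most $n(2\Delta+1)=O(n^2)$ items.

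The set $S_t$ is the union over $j$ of the prefixes of $P_j$ ending at $x_j^t$. It therefore has only $n^{O(n)}$ possible values. Generate these values round by round, with one arc for each order of a round. Each problem asks whether some path uses, or avoids, arcs that allocate a specified item in a specified way. This is a reachability question. ∎

**Remark 1.** Theorem 3 also holds in the following setting. Agents rank disjoint sets of *options*, whose union is the ground set of a matroid with rank function $r$. Each agent picks her best option outside the span of all earlier picks. Each ranking ends with $k$ dummy options that are coloops. Courses with capacities, with at most one seat per student and course, correspond to a partition matroid.

To adapt the proofs, put $g(t,s)=r(S_t\cup S'_s)-ns$, and replace membership in $S_t$ or $S'_s$ by membership in its span. The two counts in Lemma 2 become upper bounds, which suffices. The new item $z$ becomes a coloop. Finally, at most $g(t,s)$ picks from round $s+1$ of $\pi'$ lie in the span of $S_t$, because these picks are independent over $S'_s$.

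## 5 Strict Alternation Policies

Recursive balance allows $(n!)^k$ policies. Two strict alternations already realize its entire utility gap.

**Theorem 5.** *Let $\pi$ repeat $a_1\rhd\dots\rhd a_n$, and let $\pi'$ repeat $a_n\rhd\dots\rhd a_1$. There is an instance with $kn$ items and $0/1$ values in which $a_n$ gains $\Delta(n,k)$ when $\pi$ is replaced by $\pi'$. Hence, for strict alternation and for recursively balanced policies, the gaps in utility and egalitarian welfare equal $\Delta(n,k)$.*

*Proof.* We first build runs for which Lemma 2 is tight for all $t$ and $s$, temporarily allowing more than $kn$ items. Put
$$\alpha(t,s)=n-\gamma(t,s)+\gamma(t-1,s),\qquad\beta(t,s)=\gamma(t,s-1)-\gamma(t,s).$$
Then $\alpha(t,0)=\beta(0,s)=0$. For $t,s\ge1$, the recurrence and Lemma 1 give
$$\alpha(t,s)\le n,\qquad\beta(t,s)\le n,\qquad\alpha(t,s)+\beta(t,s)\in\{n,n+1\},$$
and also
$$\alpha(t,s)-\alpha(t,s-1)=\beta(t,s)-\beta(t-1,s)\ge\gamma(t,s)-\gamma(t-1,s-1)\ge0.$$

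Create distinct symbols $x_j^t$ and $y_j^s$ for $1\le j\le n$ and $1\le t,s\le k$. For each $(t,s)$, identify the following two sets by any bijection:
$$\{x_i^t:\alpha(t,s-1)<i\le\alpha(t,s)\},\qquad\{y_j^s:n-\beta(t,s)<j\le n-\beta(t-1,s)\}.$$
They have equal size, and no symbol is identified twice. The resulting objects are the items, and the two families of symbols define runs of $\pi$ and $\pi'$. Whenever $x_i^t=y_j^s$, we have
$$i\le\alpha(t,s)\le n+1-\beta(t,s)\le j.\tag{2}$$

We check Condition 1 for $(j,t,s)$. Since $\alpha+\beta\ge n$, one of two cases applies.

- If $j\le\alpha(t,s)$, then $x_j^t=y_{j'}^{s'}$ for some $s'\le s$, and $j'\ge j$ by (2). In $\pi'$, this turn is no later than the $s$-th turn of $a_j$.
- If $j>n-\beta(t,s)$, then $y_j^s=x_i^{t'}$ for some $t'\le t$, and $i\le j$ by (2). In $\pi$, this turn is no later than the $t$-th turn of $a_j$.

By Theorem 1, some profile produces both runs. Moreover,
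$$|S_t\setminus S'_s|=\sum_{t'=1}^t(n-\alpha(t',s))=\gamma(t,s).$$

Now let $t=k-\Delta+1$, the least index with $\gamma(t,k)>0$. Such an index exists because $\gamma(k,k)\ge\gamma(1,1)\ge1$. We have $\alpha(t,k)<n$, so $x_n^t\notin S'_k$. Let $Q$ be the set of items that $a_n$ prefers to $x_n^t$, and give her value $1$ exactly on $Q$. She receives $t-1$ items of $Q$ under $\pi$. Under $\pi'$ she receives $k$, since $x_n^t$ remains available throughout.

It remains to reduce the number of items to $kn$. Let $Z=(S_t\setminus\{x_n^t\})\cup S'_{k-1}$, which contains $Q$. The set $Z$ contains every pick of $\pi$ before the $t$-th turn of $a_n$, and every pick of $\pi'$ up to and including her $k$-th turn. Deleting items outside $Z$ therefore changes neither of her utilities.

From $\gamma(t-1,k)=0$ we get $\gamma(t-1,k-1)\le1$. With $\alpha(t,k-1)\ge0$, this gives $\gamma(t,k-1)\le n+1$. Thus
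$$|Z|=n(k-1)+\gamma(t,k-1)-1\le kn,$$
and we can delete items outside $Z$ until exactly $kn$ remain.

For egalitarian welfare, let every other agent value every item at $1$. Theorem 3 gives the matching upper bounds. ∎

## 6 Balanced Alternation Policies

Reversing the order after each round is meant to compensate late pickers. In the worst case, it reduces the chair's influence by at most a constant factor.

**Theorem 6.** *For all $n\ge2$ and $k\ge1$, balanced alternation has gap $\Theta(G(n,k))$ in utility and egalitarian welfare. All three classes have gap $\Theta(H(n,k))$ in average welfare.*

When there are many agents, the conclusion about utility holds for every pattern of rounds.

**Theorem 7.** *Let $k\le n$. Every nonempty class of recursively balanced policies that is closed under renaming agents has utility gap $\Omega(G(\sqrt n,k))$. For fixed $\eta>0$ and $k\le n^{1-\eta}$, its utility gap is therefore $\Theta(G(n,k))$.*

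Both proofs are in the appendix.

## 7 Conclusions

When agents pick sincerely in rounds, the chair's influence grows at most like the square root of the number of rounds, up to a logarithmic factor. We have determined the utility gap exactly for recursive balance and strict alternation, and the remaining gaps up to constant factors. For $k_0\le k\le n^{2-\eta}$, the same quantities give the optimal additive error for computing possible and necessary welfare, unless P = NP.

Some questions remain open. We have not found the leading constants for balanced alternation or for average welfare. For polynomial $k\ge n^2$, our hardness bound is $\Omega(n^{1-\varepsilon})$, while the gap is $\Theta(n)$. It would also be useful to know the variance of an agent's utility under a uniformly random policy, and how the gaps change under strategic picking.

## References

1. R. Anderson, L. Lovász, P. Shor, J. Spencer, É. Tardos and S. Winograd. Disks, balls, and walls: analysis of a combinatorial game. *American Mathematical Monthly* 96, 1989.
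2. H. Aziz, T. Kalinowski, T. Walsh and L. Xia. Welfare of sequential allocation mechanisms for indivisible goods. ECAI 2016. arXiv:1511.08280.
3. H. Aziz, T. Walsh and L. Xia. Possible and necessary allocations via sequential mechanisms. IJCAI 2015. arXiv:1412.2226.
4. P. Berman and M. Karpinski. On some tighter inapproximability results. ICALP 1999.
5. S. Bouveret and J. Lang. A general elicitation-free protocol for allocating indivisible goods. IJCAI 2011.
6. S. Brams and D. King. Efficient fair division: help the worst off or avoid envy? *Rationality and Society* 17, 2005.
7. E. Budish and E. Cantillon. The multi-unit assignment problem: theory and evidence from course allocation at Harvard. *American Economic Review* 102, 2012.
8. K. F. Celine, W. Suksompong and S. M. Yuen. Comparing the fairness of recursively balanced picking sequences. arXiv:2512.17604.
9. M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354, 2006.
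10. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.
11. R. Mahara, R. Mizutani, T. Oki and T. Yokoyama. Position fair mechanisms allocating indivisible goods. arXiv:2409.06423.
12. D. Saban and J. Sethuraman. The complexity of computing the random priority allocation matrix. *Mathematics of Operations Research* 40, 2015.
13. J. Spencer. Balancing vectors in the max norm. *Combinatorica* 6, 1986.

# Appendix

## Random walk estimates

We use two standard consequences of Stirling's formula (see, e.g., [10, Ch. VII]):

- There are constants $c,C>0$ with $\Pr[W_\tau\ge x]\ge ce^{-Cx^2/\tau}$ for $0\le x\le\tau/2$.
- If $x/\sqrt\tau\to\infty$ and $x/\tau\to0$, then $\Pr[W_\tau\ge x]=e^{-(1+o(1))x^2/(2\tau)}$.

We have $\Phi(\tau,d)\ge\sqrt\tau\,\Pr[W_\tau\ge d+\sqrt\tau]$. After adjusting constants to cover $\tau<16$, the first fact gives $c_0,C_0>0$ such that
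$$\Phi(\tau,d)\ge c_0\sqrt\tau\,e^{-C_0d^2/\tau}\qquad(\tau\ge1,\ 0\le d\le\tau/4).\tag{3}$$
The second fact gives
$$\Phi(\tau,d)\ge\sqrt\tau\,e^{-(1+o(1))d^2/(2\tau)}\qquad(d/\sqrt\tau\to\infty,\ d/\tau\to0).\tag{4}$$
Fix an integer $N_0\ge\max\{2,9/c_0\}$.

**Lemma 3.** *For real $N\ge N_0$ and integer $T\ge1$, there are integers $0\le d<\tau\le T$ with $N\Phi(\tau,d)>3\tau$ and $d+1=\Omega(G(N,T))$.*

*Proof.* Put $\tau=\min\{T,\lfloor(c_0N/9)^2\rfloor\}$ and $x=c_0N/(3\sqrt\tau)$, so that $x\ge3$. Let
$$d=\Bigl\lfloor\min\Bigl\{\tau/4,\ \sqrt{\tau\ln x/(2C_0)}\Bigr\}\Bigr\rfloor.$$
By (3), $N\Phi(\tau,d)\ge3\tau\sqrt x>3\tau$. Since $\ln x=\Theta(\ln(1+N^2/\tau))$, we have $d+1=\Omega(G(N,\tau))$. If $\tau<T$, then $G(N,\tau)=\Theta(N)$, while $G(N,T)\le N$. ∎

## Proof of Theorem 4

*Upper bounds.* Let $d=\Delta-1$ and $\tau=2k-d$. Then $F_\tau(d)>0$, so some chip has passed $d$, and all sites $0,\dots,d$ have fired.

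For $0\le e\le d$, consider the last step up to time $\tau$ in which $e$ or $e+1$ fired. In that step the other site received a chip, and neither site fired afterwards. So each pair $\{e,e+1\}$ holds a chip at time $\tau$. Counting disjoint pairs gives $\Delta\le2n$. It also gives, for $0\le j\le d$,
$$F_\tau(d-j)\ge\sum_{i=0}^{\lfloor j/2\rfloor}2i\ge(j^2-1)/4.$$
Take $j=\lceil\sqrt k\rceil+1$. If $d\ge j$, then Lemma 1 and (1) yield
$$k/4\le2n\sqrt{2k}\,e^{-(d-j)^2/(4k)}.$$
For $k\le n^2$, whether or not $d\ge j$, it follows that
$$\Delta\le\sqrt{2k\ln(128n^2/k)}+\sqrt k+3.$$
For $k>n^2$ we have $G=\Theta(n)$ and use $\Delta\le2n$. Together with $\Delta\le k$, this proves both upper bounds.

*Lower bounds.* If $n<N_0$, then $G=O(1)$ and $\Delta\ge1$. Otherwise apply Lemma 3 with $N=n$ and $T=k$. Since $2k-d\ge\tau$, Lemma 1 gives $\gamma(k-d,k)\ge F_\tau(d)>0$. Hence $\Delta\ge d+1=\Omega(G(n,k))$.

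For the leading constant, fix $\varepsilon\in(0,1)$ and take $d=\lfloor(1-\varepsilon)\sqrt{2k\ln(n^2/k)}\rfloor$. In the stated regime, $d/k\to0$ and $d/\sqrt k\to\infty$. By (4), eventually
$$n\Phi(2k-d,d)\ge k\,(n/\sqrt k)^{1-(1-\varepsilon)^2-o(1)}>k.$$
Lemma 1 then gives $\gamma(k-d,k)>0$, so $\Delta>d$. ∎

## Building profiles from schedules

The remaining proofs use *segmented profiles*. Each ranking consists of segments $1,2,\dots$, then a common block of *filler* items, then all other items. Each non-filler item has one index and appears only in segments with that index. An item is *private* if it appears in only one agent's segment.

As long as filler remains, nobody picks below it. An agent who takes $p$ items from her earlier segments *enters* the next segment in round $p+1$. The allocation of the items of a given index then depends only on the entry rounds and the policy. We can therefore analyze the segments in order.

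A *graph instance* $(\Gamma,\theta,h)$ consists of a graph with $v$ vertices and maximum degree at most $3$, and integers $\theta\ge0$ and $h\ge1$ with $\theta+h\le v$. It is *positive* if $\Gamma$ has an independent set of size $\theta+h$. It is *negative* if every independent set has size at most $\theta$.

There is a constant $\delta\in(0,1]$ such that distinguishing positive from negative instances with $h\ge\delta v$ is NP-hard [4, 9]. Put $R=\lceil3/\delta\rceil$. The *trivial instance* has one vertex, $\theta=0$ and $h=1$. It is positive.

The following *transfer gadget* has a parameter $1\le h'\le h$.

**Agents:** a *crew* consisting of three clones of each vertex, and two further sets $U$ and $D$ of $h'$ agents each.

**Items:**

- One item per edge, two items $p_w,p'_w$ per vertex $w$, and a buffer of $\theta$ items. These are the *crew items*, and their number is $\kappa\le4.5v$.
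- Items $q_1,\dots,q_{h'}$.
- A pool of $4(3v+h')-\kappa$ items.
- Three private items for each agent in $D$.

In total there are four items per agent.

**Preferences:**

- A clone of $w$ lists the edges at $w\succ p_w\succ p'_w\succ\text{buffer}\succ q_1\succ\dots\succ q_{h'}\succ\text{pool}$.
- An agent in $U$ lists the pool.
- The $i$-th agent in $D$ lists $q_i$ and then her three private items.

**Lemma 4.** *Suppose all agents enter the gadget in the same round of a recursively balanced policy. Call this round 1.*

1. *If the crew takes no $q_i$, every agent takes exactly four items of the gadget. For a negative instance this happens under every such policy.*
2. *Let $J$ be an independent set of size $\theta+h$. Suppose rounds 1 and 5 order the agents as follows: $U$, then the clones of vertices outside $J$, then the other clones, then $D$. Then each agent in $U$ takes five items, each clone takes four, and each agent in $D$ takes three.*

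*Proof.* The clones of $w$ list at most five items above the buffer and make six picks in rounds 1 and 2. So those items are gone after round 2, and at least one of the six picks lies below them. Since $\theta\le v$, the buffer is gone too. Thus all $\kappa$ crew items are taken in rounds 1 and 2. Every $q_i$ is taken in round 1.

The pool has at least $2(3v+h')$ items, so it is available throughout rounds 1 and 2. The crew and $U$ make $4(3v+h')$ picks in rounds 1 to 4, of which $\kappa$ are crew items. Hence the pool is also available at each of their turns in rounds 3 and 4. If the crew takes $r$ of the $q_i$, exactly $r$ pool items remain after round 4. For $r=0$, every agent takes four items.

Say that $w$ *passes* if one of its clones picks below $p'_w$ in round 1. In that case its other two clones took $p_w$ and $p'_w$. So only one clone of $w$ picks below $p'_w$, and no clone of $w$ takes an edge in round 1. Yet all edges at $w$ are taken in that round. The passing vertices therefore form an independent set. In a negative instance the buffer absorbs all their picks, so $r=0$. This proves part 1.

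In part 2, every edge has an endpoint outside $J$. The three clones of that endpoint leave none of its edges available. So all edges are gone before the clones of $J$ move, and every vertex of $J$ passes. The crew thus takes the buffer and every $q_i$ before $D$ moves. Each agent in $D$ takes only her three private items. In round 5, the agents of $U$ take the $h'$ remaining pool items. ∎

A *schedule* acts on tokens $1,\dots,N$, all initially at level $0$. In each *stage* it applies operations of two kinds to disjoint sets of tokens.

- A *split* takes tokens $i<j<l$ at the same level, raises $i$ by one and lowers $l$ by one.
- A *merge* takes two tokens whose levels differ by two and moves both to their average level.

**Lemma 5.** *Take a graph instance with $h\ge\delta v$, a schedule with $N$ tokens and $T$ stages, and integers $n\ge3vN$ and $k\ge15RT$. In time polynomial in $n$ and $k$, one can build a profile with $n$ agents and $kn$ items, a team of $3v$ agents for each token, and prefixes $Q_j(\tau)$ of $P_j$ for $\tau\le T$, with the following properties.*

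1. *If the instance is negative, every recursively balanced policy gives each $a_j$ exactly $5R\tau$ items of $Q_j(\tau)$.*
2. *If the instance is positive, some strict alternation and some balanced alternation give each member $a_j$ of each team $i$ exactly $5R\tau+L_i(\tau)$ items of $Q_j(\tau)$, for all $\tau$. Here $L_i(\tau)$ is the level of token $i$ after stage $\tau$.*
3. *For the trivial instance, the conclusion of part 1 holds for some strict alternation and some balanced alternation.*

*Proof.* The teams are disjoint, and each contains three clones of each vertex. Every stage is implemented by $R$ segments. Let $Q_j(\tau)$ be the union of the first $R\tau$ segments of $a_j$. Her *offset* after $e$ segments is the number of items she takes from them, minus $5e$.

For a split of $i<j<l$, divide teams $i$ and $l$ into at most $R$ pairs of equal-sized batches, each of size at most $h$. For each pair, use one segment containing a transfer gadget. Its crew is team $j$, its set $U$ is the batch from team $i$, and its set $D$ is the batch from team $l$.

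Every participant in a gadget also gets one extra private item in that segment. Suppose the gadget lies in segment $e+1$ and the split is scheduled at level $d$. If $5e+d+1$ is even, all participants list the extra item before the gadget. Otherwise they all list it afterwards. Thus participants with offset $d$ enter the gadget in an odd round.

For a merge, pair up the members of the two teams. In the first segment of the stage, each pair lists ten common items. Two agents with equal offsets take five each. If their offsets differ by two, the agent with the lower offset takes six and the other takes four, which equalizes the offsets.

Every segment not yet specified consists of five private items. With $K=5RT$, the segments contain $nK$ items in total. Add $n(k-K)\ge2nK$ filler items, so that filler is available throughout the first $2K$ rounds. In each run considered below, offsets are at most $T$, so all picks from the segments occur within those rounds.

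For part 1, induction on the segments and Lemma 4 show that all offsets remain zero.

For part 2, fix an independent set $J$ of size $\theta+h$. Let $\sigma$ order the teams by index, with the clones of vertices outside $J$ first within each team. The strict and balanced alternations beginning with $\sigma$ both use $\sigma$ in every odd round. By induction, the participants of each gadget have the scheduled offset, so its rounds 1 and 5 are odd. Lemma 4 shows that the offsets in $U$ rise by one, those in $D$ fall by one, and those in the crew stay fixed. Hence every split and merge is carried out as scheduled.

For part 3, teams have three members. Let $\sigma_0$ list one member of each team in increasing team order, followed by the other two members of each team in decreasing team order. If $j<l$, all of team $l$ lies between two members of team $j$. So in both $\sigma_0$ and its reverse, $D$ moves before the last member of the crew. Only that member picks below $p'_w$ in round 1 of the gadget. Thus the crew never takes $q_1$, and all offsets remain zero. ∎

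**Lemma 6.** *Let $N\ge N_0$ and $T\ge2$ be integers. There is an integer $\rho=\Omega(G(N,T))$ such that the following schedules can be built in time polynomial in $N$ and $T$.*

1. *A schedule with $N$ tokens and $T$ stages, after which the occupied levels are exactly $-\rho,\dots,\rho$.*
2. *If $N\le T$, a schedule with $3N$ tokens and $5T$ stages, in which each of the first $N$ tokens visits both $\rho$ and $-\rho$.*

*Proof.* For part 1, in each stage split $\lfloor x/3\rfloor$ disjoint triples at every level holding $x$ tokens. Occupied levels stay occupied and the counts are symmetric about zero. So the occupied levels form an interval $[-\rho,\rho]$, which never shrinks.

Let $f_\tau(d)=\sum_i(L_i(\tau)-d)^+$. As in Lemma 1,
$$f_{\tau+1}(d)\ge\tfrac13\bigl(f_\tau(d-1)+f_\tau(d)+f_\tau(d+1)\bigr)-\tfrac23.$$
A walk of $2\tau$ uniform steps in $\{-1,0,1\}$ makes at least $\tau$ nonzero steps with probability at least $1/2$. Therefore
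$$f_{2\tau}(d)\ge\tfrac N2\,\Phi(\tau,d)-\tfrac43\tau.$$
Lemma 3, applied with $\lfloor T/2\rfloor$, makes the right-hand side positive. Hence $\rho\ge d+1=\Omega(G(N,T))$.

For part 2, run part 1 on three consecutive blocks of $N$ tokens. Seat the first block in a row, sorted by level. Adjacent seats then differ in level by at most one. We will exchange neighboring occupants while keeping the level of each seat fixed.

If the two levels are equal, no operation is needed. Otherwise, suppose token $i$ has level $d$ and its neighbor $i'$ has level $d+1$. Choose tokens $j$ and $l$ of level $d$ from the second and third blocks. Split $(i,j,l)$, and then merge $i'$ with $l$. In two stages this exchanges the levels of $i$ and $i'$ and restores $l$. For each $d$, at most one pair of adjacent seats has levels $d$ and $d+1$. So disjoint exchanges can run in parallel.

Now alternate between exchanging all pairs of seats $(1,2),(3,4),\dots$ and all pairs $(2,3),(4,5),\dots$. Each occupant moves steadily to one end of the row, waits one step and turns back. Within $2N$ steps it has visited both ends. The total number of stages is at most $T+4N\le5T$. ∎

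## Proof of Theorem 2

Let $k_0=75RN_0$. Given a graph instance with $h\ge\delta v$, set
$$n=(18N_0v)^{\lceil1/\varepsilon\rceil},\qquad N^*=\lfloor n/(3v)\rfloor,\qquad T=\lfloor k/(75R)\rfloor.$$
Then $N^*\ge n/(6v)\ge3N_0n^{1-\varepsilon}$ and $T\ge N_0$. Both $n$ and $k$ are polynomial in $v$.

*Utility and egalitarian welfare.* Apply Lemma 5 to the schedule of Lemma 6(1) with $N^*$ tokens. Choose an agent $a_j$ whose token ends at level $\rho$, and give her value $1$ exactly on $Q_j(T)$. Let all other agents value every item at $1$, so that her utility is also the egalitarian welfare. Put $b=5RT$.

A negative instance gives case 1 of the theorem. A positive instance gives value $b+\rho$ under a strict alternation and a balanced alternation, where
$$\rho=\Omega(G(N^*,T))=\Omega(G(n^{1-\varepsilon},k)).$$
Choosing a token that ends at $-\rho$ gives the version with $b-\lambda$.

*Average welfare.* Put $N=\min\{\lfloor N^*/3\rfloor,T\}$. Apply Lemma 5 to $\lfloor N^*/(3N)\rfloor$ disjoint copies of the schedule of Lemma 6(2), run in parallel. The first blocks of these copies contain at least $N^*/6$ tokens, whose teams contain at least $n/12$ agents.

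For each such agent $a_j$, choose a stage $\tau_j$ after which her token has level $\rho$, and give her value $1$ exactly on $Q_j(\tau_j)$. All other agents value every item at $0$. Put $b=\frac1n\sum_j5R\tau_j$, summing over the agents with nonzero values.

A negative instance gives case 1. A positive instance gives average welfare at least $b+\rho/12$ under both alternations, where
$$\rho=\Omega(G(N,T))=\Omega(H(n^{1-\varepsilon},k)).$$
Using visits to $-\rho$ gives the other version. All implied constants are absolute. ∎

## Proof of Theorem 6

The upper bounds follow from Theorems 3 and 4.

Suppose $n\ge9N_0$ and $k\ge k_0$. Use the two constructions in the proof of Theorem 2 with the trivial instance, the given $n$, and $N^*=\lfloor n/3\rfloor$. By parts 2 and 3 of Lemma 5, each alternation class contains one policy of value $b$ and another of larger value. The difference is $\Omega(G(n,k))$ for utility and egalitarian welfare, and $\Omega(H(n,k))$ for average welfare.

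Otherwise $G$ and $H$ are $O(1)$. Pair up the agents. Both members of each pair rank two items reserved for that pair first, in the same order. A leftover agent ranks an item of her own first. One member of each pair values only her top item, at $1$, and all other agents value nothing.

Changing which member of each pair moves first changes her utility by $1$ and the average welfare by $\lfloor n/2\rfloor/n\ge1/3$. For egalitarian welfare, keep one such agent and let all others value every item at $1$. ∎

## Proof of Theorem 7

Let $\ell=\lceil4\sqrt n\rceil$. If $n/\ell<N_0$ or $k<3$, then $G(\sqrt n,k)=O(1)$, and identical rankings give a gap of at least $1$. So assume neither holds.

Take a policy $\pi$ in the class, and obtain $\pi'$ by renaming the agents uniformly at random. For fixed $t$ and $s$, the probability that some $\ell$ agents appear in the same relative order in round $t$ of $\pi$ and round $s$ of $\pi'$ is at most
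$$\binom n\ell\Big/\ell!\le(e^2n/\ell^2)^\ell\le2^{-\ell}.$$
Since $k^22^{-\ell}<1$, we can fix $\pi'$ so that, for all $t$ and $s$, any $\ell$ agents include two whom these rounds order oppositely.

Apply Lemma 3 with $N=n/\ell$ and $T=\lfloor k/3\rfloor$ to obtain $\tau$ and $d$. We build a profile with $\tau$ segments, such that every agent takes one item per segment under $\pi$. Her *level* is the number of items she has taken from the segments so far under $\pi'$, minus the number under $\pi$.

The agents of level $e$ enter segment $t$ in round $t$ of $\pi$ and round $t+e$ of $\pi'$. Among them, choose a maximal family of disjoint pairs that these two rounds order oppositely. Fewer than $\ell$ agents remain unpaired, and each of them lists one private item. The two members of a pair list one common item. The member who moves later under $\pi$ also lists a private item after it.

Under $\pi$, everyone takes one item of the segment. Under $\pi'$, the member with the private item takes two and her partner takes none. Their levels become $e+1$ and $e-1$.

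The segments contain $n\tau$ items. Add $n(k-\tau)\ge2n\tau$ filler items. All picks from the segments occur within $2\tau$ rounds, during which filler remains available.

Let $f_t(e)$ be the sum over agents of $(\text{level}-e)^+$ after segment $t$. As in Lemma 1,
$$f_{t+1}(e)\ge\tfrac12\bigl(f_t(e-1)+f_t(e+1)\bigr)-\ell/2.$$
Hence $f_\tau(d)\ge n\Phi(\tau,d)-\ell\tau/2>0$, and some agent ends at level at least $d+1=\Omega(G(\sqrt n,k))$. Giving her value $1$ exactly on her segments proves the first claim.

For $k\le n^{1-\eta}$, we have $\ln(1+n/k)\ge\eta\ln n$, so $G(\sqrt n,k)=\Omega_\eta(G(n,k))$. Theorems 3 and 4 give the matching upper bound. ∎
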